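\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[square,numbers,sort&compress]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Recursive utility optimization with one worst-case model\\ for all investors: a criterion for Gaussian factor markets}
\author{Claude}
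\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. An ambiguity averse large investor chooses her terminal wealth against a worst prior and a worst pricing measure. We ask when this pair of measures can be chosen independently of her utility function and her initial wealth. The coefficients of the wealth equation and of the recursive utility are concave and positively homogeneous, and the no-trade set has interior points. The risk premium is a $C^{1,1}$ function of $n\geq2$ Brownian or isotropic Ornstein--Uhlenbeck factors, with values in a compact subset of a given bounded open convex set. We prove a dichotomy governed by one geometric condition on this set: certain explicit $n$-dimensional balls must lie in the normal cones of the no-trade set. If the condition holds, a common pair exists whenever the premium varies slowly enough relative to the horizon, and the optimal terminal wealth has a closed form for general utility. Under mean reversion the required slowness is independent of the horizon. If the condition fails, there are arbitrarily slowly varying premia for which no common pair exists on any horizon. For K-ignorance the condition reduces to explicit inequalities for each stock. For ellipsoidal ambiguity it fails unless nobody trades.

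{\textbf{Key words}. } recursive utility, nonlinear wealth equation, K-ignorance, least favorable pair, saddle point, gradient estimate

\textbf{Mathematics Subject Classification (2020)} 91G10 93E20 60H30 62C20

\section{Introduction}

In a complete linear market, one formula solves the problem of every expected utility maximizer. The optimal terminal wealth is $I(\zeta N_T)$, where $I$ is the inverse marginal utility, $\zeta$ is a constant, and the state price density $N_T$ does not depend on the investor \cite{KLS}.

Cuoco and Cvitani\'c \cite{CC} introduced nonlinear wealth equations for an investor whose positions affect expected returns. Chen and Epstein \cite{CE} described ambiguity aversion by a recursive utility with a nonsmooth generator. El Karoui, Peng and Quenez \cite{EPQ} combined nonlinear wealth and recursive utility for smooth coefficients. Ji and Shi \cite{JS} treated concave nonsmooth coefficients by the duality method of \cite{CK}. Their optimal terminal wealth has the form $I(\zeta N_T/\Gamma_T)$, where the density $\Gamma_T$ of a prior and the density $N_T$ of a pricing measure solve a dual control problem.

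This dual problem contains the utility function, so it has to be solved again for each investor. Ji and Shi solve it for power utility, and their examples show two kinds of behavior. For a large investor with K-ignorance and a deterministic risk premium, the optimal pair is found by projecting the premium on a box, and the risk aversion plays no role. For a random premium, the pair comes from a quadratic backward stochastic differential equation (BSDE) which involves the risk aversion. This leads to the question studied here: in which random markets does a single pair serve all investors?

Such a pair is least favorable in the sense of Huber and Strassen \cite{HS}, who proved existence for 2-alternating capacities. Schied \cite{Sc} showed that a least favorable prior reduces robust utility maximization in a complete market to the classical problem, and he found one in a Black--Scholes market with uncertain drift. Bernard, Junike, Lux and Vanduffel \cite{BJLV} assume such a prior in their theory of robust cost-efficiency, and exhibit it in models where the likelihood ratio is a monotone function of one terminal stock price. The general duality of Gundel \cite{Gu} and the factor model of Hern\'andez-Hern\'andez and Schied \cite{HHS} give worst-case measures which may depend on the utility. We know of no earlier criterion for markets whose Sharpe ratio is driven by several factors.

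We give such a criterion for concave, positively homogeneous coefficients and $n\geq2$ Brownian or isotropic Ornstein--Uhlenbeck factors. Let $M\subset\R^d$ be the set of constant premia at which nobody trades, assumed to have interior points. For a premium $y$, let $\theta(y)$ be $y$ minus its projection on $M$, and let $\cN(y)$ be the normal cone of $M$ at that projection. Let $V$ be the space of shocks which drive the factors, and let $\cR$ be a bounded open convex set of premia. The condition is
\[
\big\{z\in\theta(y)+V:\ |z|\leq\sup\nolimits_{\cR}|\theta|\big\}\subset\cN(y)\qquad\text{for all }y\in\cR .
\]
If it holds, the projection formula solves the problem of every investor, provided that the premium stays in a compact subset of $\cR$ and varies slowly enough relative to the horizon. If it fails, some arbitrarily slowly varying premia with values in $\cR$ admit no common pair on any horizon (Theorem \ref{main}). The theorem thus classifies ranges of premia, rather than individual markets. The slowness cannot be omitted (Remark \ref{slow}).

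The condition needs normal cones of dimension at least $n+1$, except when nobody trades. So the kinks of the coefficients, which obstruct the maximum principle, are also what allows a common solution to persist in random markets. The condition is specific to several factors: with one factor a weaker one suffices near constant markets (Proposition \ref{onefactor}).

The positive half rests on a gradient estimate which is uniform over all increasing functions of the likelihood ratio. We obtain it by Bernstein's method. The only term which depends on the curvature of the payoff disappears by antisymmetry. For the negative half we construct a market in which the portfolio of an almost risk neutral investor turns slowly around a sphere as the logarithm of the factor size changes. Slow logarithmic rotation is a classical device in the study of maps with small strain \cite{Jo}, and we detect its effect through the entropy formula for a change of drift \cite{Fo}. The link between independence of the utility and least favorability, used in Lemma \ref{cone}, goes back to \cite{HS,Sc}.

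Section 2 sets up the model and the dual problem. Section 3 contains the criterion and its proof. Section 4 works it out for the large investor with K-ignorance, compares it with the case of one factor, and treats smooth ambiguity sets.

\section{Formulation of the problem}

\subsection{The wealth process}

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\cF,P)$, with augmented filtration $(\cF_t)_{0\leq t\leq T}$. All processes are progressively measurable, and relations between integrands hold $dt\otimes dP$-a.e. A prime on a matrix denotes transposition, and $|\cdot|$ is the Euclidean norm. The factor process $S$ takes values in $\R^n$, $1\leq n\leq d$, and solves
\begin{equation}\label{factor}
dS_t=-\kappa S_t\,dt+\Sigma\,dW_t,\qquad S_0\in\R^n,
\end{equation}
where $\kappa\geq0$ and $\Sigma$ is a constant $n\times d$ matrix with $\Sigma\Sigma'=I_n$. We put
\[
V=\Sigma'\R^n,\qquad z^\perp=z-\Sigma'\Sigma z,\qquad T_\kappa=\min\{T,1/\kappa\}\quad(1/0=\infty).
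\]
The risk premium is $b_t=b(S_t)$, where $b:\R^n\to\R^d$ is bounded and of class $C^1$, and
\[
[b]:=\sup_{s}\,(1+\kappa|s|)|\nabla b(s)|+\operatorname{Lip}(\nabla b)<\infty .
\]
The number $[b]$ measures how fast the premium varies.

As in the large investor model of \cite{JS}, the interest rate is zero and the volatility is the identity. Price impact is described by a nonempty compact convex set $D\subset\R^d$. A square integrable portfolio $\pi$ generates the wealth
\begin{equation}\label{wealth}
dX_t=\Big(b_t\cdot\pi_t+\min_{\delta\in D}\delta\cdot\pi_t\Big)dt+\pi_t\cdot dW_t,\qquad X_0=x>0,
\end{equation}
which must stay nonnegative.

\subsection{The recursive utility}

Ambiguity is described by a nonempty compact convex set $C\subset\R^d$. The investor maximizes $Y_0$, where
\begin{equation}\label{utility}
Y_t=u(X_T)+\int_t^Tf(Z_r)\,dr-\int_t^TZ_r\cdot dW_r,\qquad f(z)=\min_{\gamma\in C}\gamma\cdot z .
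\end{equation}
Let $\mathcal U$ be the class of strictly increasing, strictly concave $u\in C^1(0,\infty)$ with $u'(0+)=\infty$ and $u'(\infty)=0$, such that $I=(u')^{-1}$ satisfies
\[
I(y)+|u(I(y))|\leq k(y^k+y^{-k}),\qquad y>0,
\]
for some $k>0$. This class contains the power and logarithmic utilities.

\begin{assumption}\label{interior}
The no-trade set $M=-(C+D)$ has nonempty interior.
\end{assumption}

This assumption is in force throughout.

\begin{example}\label{box}
The large investor with K-ignorance in \cite{JS} corresponds to $C=\prod_i[-K_i,K_i]$ and $D=\prod_i[-\varepsilon_i,\varepsilon_i]$. Assumption \ref{interior} means that $K_i+\varepsilon_i>0$ for all $i$.
\end{example}

Let $\Pi$ be the projection on $M$, and set
\[
\theta(y)=y-\Pi(y),\qquad \cN(y)=\{z:\ z\cdot(y'-\Pi(y))\leq0\text{ for all }y'\in M\}.
\]
We use the following elementary facts. The maps $\Pi$ and $\theta$ are 1-Lipschitz, $|\theta|=\dist(\cdot,M)$ is convex, and $\nabla|\theta|^2=2\theta$. The closed convex cone $\cN(y)$ contains $\theta(y)$, contains no line, and equals $\{0\}$ for $y\in\operatorname{int}M$. Moreover,
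\begin{equation}\label{proj}
\theta(y)+v\in\cN(y)\quad\Longleftrightarrow\quad\Pi(y+v)=\Pi(y).
\end{equation}
Write $\cN_C(\gamma)=\{z:z\cdot(\gamma'-\gamma)\geq0\text{ for all }\gamma'\in C\}$, and define $\cN_D(\delta)$ in the same way. Then $\cN_C(\gamma)\cap\cN_D(\delta)$ is the outer normal cone of $M$ at $-(\gamma+\delta)$. In particular,
\begin{equation}\label{cap}
\cN(y)=\cN_C(\gamma)\cap\cN_D(\delta)\qquad\text{if }(\gamma,\delta)\in C\times D,\ \gamma+\delta=-\Pi(y).
\end{equation}

\subsection{Backward formulation}

By a \emph{pair} we mean a process $(\gamma,\delta)$ with values in $C\times D$. It defines a prior $P^\gamma$ and a pricing measure $Q^\delta$, whose densities are the stochastic exponentials
\[
\Gamma^\gamma=\mathcal E\Big(\int\gamma\cdot dW\Big),\qquad N^\delta=\mathcal E\Big(-\int(b+\delta)\cdot dW\Big).
\]
Following \cite{EPQ,JS}, we take $\xi=X_T$ as the control and read (\ref{wealth}) as a BSDE. By the dual representation of concave and convex BSDEs \cite{EPQ1}, the problem becomes
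\begin{equation}\label{primal}
\text{maximize }\ \min_\gamma E_{P^\gamma}[u(\xi)]\qquad\text{subject to }\ \max_\delta E_{Q^\delta}[\xi]=x,
\end{equation}
over all $\xi\geq0$ with $\xi,u(\xi)\in L^2$. The drift in (\ref{wealth}) vanishes at $\pi=0$, so $\xi\geq0$ implies $X\geq0$.

\subsection{Variational formulation}

Let $\tilde u(y)=u(I(y))-yI(y)$. For $\zeta>0$, the dual problem of \cite{JS} is
\begin{equation}\label{dual}
\inf_{(\gamma,\delta)}E\big[\Gamma_T^\gamma\,\tilde u(\zeta N_T^\delta/\Gamma_T^\gamma)\big].
\end{equation}

\begin{definition}
A pair $(\hat\gamma,\hat\delta)$ is \emph{universal} if it attains the infimum in (\ref{dual}) for every $u\in\mathcal U$ and every $\zeta>0$. It is \emph{myopic} if $\hat\gamma_t+\hat\delta_t=-\Pi(b_t)$.
\end{definition}

Myopic pairs exist by measurable selection. Given any pair $(\hat\gamma,\hat\delta)$, write
\[
\hat P=P^{\hat\gamma},\quad\hat Q=Q^{\hat\delta},\quad\hat\theta=b+\hat\gamma+\hat\delta,\quad L=\Gamma^{\hat\gamma}/N^{\hat\delta},\quad\ell=\log L .
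\]
The processes $\hat W=W-\int\hat\gamma\,dt$ and $\tilde W=\hat W+\int\hat\theta\,dt$ are Brownian motions under $\hat P$ and $\hat Q$ respectively, and
\begin{equation}\label{ell}
d\ell=\tfrac12|\hat\theta|^2dt+\hat\theta\cdot d\hat W=-\tfrac12|\hat\theta|^2dt+\hat\theta\cdot d\tilde W .
\end{equation}
All the densities above, and their inverses, have moments of every order.

\begin{lemma}\label{saddle}
Let $u\in\mathcal U$, $\zeta>0$ and $\hat\xi=I(\zeta/L_T)$. The pair $(\hat\gamma,\hat\delta)$ attains (\ref{dual}) if and only if
\begin{equation}\label{foc}
E_{P^\gamma}[u(\hat\xi)]\geq E_{\hat P}[u(\hat\xi)]\quad\text{and}\quad E_{Q^\delta}[\hat\xi]\leq E_{\hat Q}[\hat\xi]\qquad\text{for all }(\gamma,\delta).
\end{equation}
In that case $\hat\xi$ is the unique solution of (\ref{primal}) for $x=E_{\hat Q}[\hat\xi]$, and $(\hat\xi,\hat\gamma)$ is a saddle point.
\end{lemma}

\noindent\textbf{Proof:} The two sets of densities are convex, by It\^o's formula. The function $(\Gamma,N)\mapsto\Gamma\tilde u(\zeta N/\Gamma)$ is convex, with gradient $(u(I(y)),-\zeta I(y))$ at $y=\zeta N/\Gamma$. Along a segment, $y$ stays between its two end values. The growth condition therefore allows differentiation under the expectation, and (\ref{foc}) is the first order condition.

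Suppose that (\ref{foc}) holds. Then $\hat\xi$ is feasible, and every feasible $\xi$ satisfies
\[
E_{\hat P}[u(\xi)]\leq E_{\hat P}[u(\hat\xi)]+\zeta E_{\hat Q}[\xi-\hat\xi]\leq E_{\hat P}[u(\hat\xi)]=\min_\gamma E_{P^\gamma}[u(\hat\xi)].
\]
The first inequality is strict unless $\xi=\hat\xi$. $\ \ \Box$

\medskip
The map $\zeta\mapsto E_{\hat Q}[I(\zeta/L_T)]$ is a bijection of $(0,\infty)$. Hence a universal pair solves (\ref{primal}) for all $u$ and all $x$.

\section{Main results}

Fix a pair $(\hat\gamma,\hat\delta)$. Let $\Phi$ be the class of continuous nondecreasing functions on $\R$ with at most exponential growth, and let $\Phi_0$ consist of those with $\phi'\in C_c^\infty$. For $\phi\in\Phi$, martingale representation gives
\[
\phi(\ell_T)=E_{\hat P}[\phi(\ell_T)]+\int_0^TZ^\phi\cdot d\hat W=E_{\hat Q}[\phi(\ell_T)]+\int_0^Tq^\phi\cdot d\tilde W .
\]

\begin{lemma}\label{cone}
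The pair is universal if and only if
\begin{equation}\label{cones}
Z_t^\phi\in\cN_C(\hat\gamma_t)\quad\text{and}\quad q_t^\phi\in\cN_D(\hat\delta_t)
\end{equation}
for all $\phi\in\Phi$. It is enough to have (\ref{cones}) for $\phi\in\Phi_0$.
\end{lemma}

\noindent\textbf{Proof:} The last assertion follows by $L^2$ approximation, since the cones are closed. By Girsanov's theorem,
\begin{align*}
E_{P^\gamma}[\phi(\ell_T)]-E_{\hat P}[\phi(\ell_T)]&=E_{P^\gamma}\int_0^T(\gamma-\hat\gamma)\cdot Z^\phi\,dt,\\
E_{\hat Q}[\phi(\ell_T)]-E_{Q^\delta}[\phi(\ell_T)]&=E_{Q^\delta}\int_0^T(\delta-\hat\delta)\cdot q^\phi\,dt .
\end{align*}
We may choose $\gamma$ and $\delta$ to minimize the integrands pointwise. So the first inclusion in (\ref{cones}) says exactly that $\hat P$ minimizes the expectation of $\phi(\ell_T)$, and the second that $\hat Q$ maximizes it. Thus (\ref{cones}) implies (\ref{foc}).

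Conversely, let the pair be universal. Take $\phi\in\Phi_0$ with $\phi(-\infty)=0$, and $\eta>0$. Define $u\in\mathcal U$ by $I(e^{-l})=\phi(l)+\eta e^{2l}$ and $u(0+)=0$. For $\zeta=1$,
\[
\hat\xi=\phi(\ell_T)+\eta L_T^2,\qquad u(\hat\xi)=\int_{-\infty}^{\ell_T}e^{-l}\phi'(l)\,dl+2\eta L_T .
\]
Let $\eta\downarrow0$ in (\ref{foc}). Both $\phi'$ and $e^{-l}\phi'$ range over all nonnegative functions in $C_c^\infty$, so (\ref{cones}) holds on $\Phi_0$. $\ \ \Box$

\medskip
The proof shows that universality is the same as the Huber--Strassen property: $L_T=d\hat P/d\hat Q$ is stochastically smallest under $\hat P$ among the priors, and largest under $\hat Q$ among the pricing measures.

\begin{lemma}\label{necessary}
A universal pair is myopic, so that $\hat\theta_t=\theta(b_t)$. For $\lambda>0$, put $G_t^\lambda=E_{\hat P}[L_T^\lambda|\cF_t]$ and write $dG^\lambda=G^\lambda\alpha^\lambda\cdot d\hat W$. Then
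\begin{equation}\label{power}
\alpha_t^\lambda+\theta(b_t)\in\cN(b_t).
\end{equation}
\end{lemma}

\noindent\textbf{Proof:} By (\ref{ell}), $Z^\phi=\hat\theta/L$ for $\phi(l)=-e^{-l}$, and $q^\phi=L\hat\theta$ for $\phi(l)=e^l$. By Lemma \ref{cone}, $\hat\theta=b+\hat\gamma+\hat\delta$ is an outer normal to $M$ at $-(\hat\gamma+\hat\delta)$. This point is therefore $\Pi(b)$.

The choice $\phi(l)=e^{\lambda l}$ gives $\alpha^\lambda\in\cN_C(\hat\gamma)$, and hence $\alpha^\lambda+\hat\theta\in\cN_C(\hat\gamma)$. By Bayes' formula, $E_{\hat Q}[L_T^{\lambda+1}|\cF_t]=L_tG_t^\lambda$. The integrand of this martingale is $LG^\lambda(\alpha^\lambda+\hat\theta)$, so $\alpha^\lambda+\hat\theta\in\cN_D(\hat\delta)$. Now use (\ref{cap}). $\ \ \Box$

\medskip
From now on $\cR\subset\R^d$ is a nonempty bounded open convex set, and $\Lambda=\sup_{\cR}|\theta|$. The \emph{ball condition} is
\begin{equation}\label{ball}
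\{z\in\theta(y)+V:\ |z|\leq\Lambda\}\subset\cN(y)\qquad\text{for all }y\in\cR. \tag{B}
\end{equation}
It holds trivially if $\Lambda=0$. If $\Lambda>0$, then $|\theta|<\Lambda$ on $\cR$, because $\theta(y+t\theta(y))=(1+t)\theta(y)$ for $t\geq0$. We call $\cR$ \emph{flat} if $\Pi(y+v)=\Pi(y)$ whenever $v\in V$ and $y,y+v\in\cR$.

\begin{lemma}\label{flat}
(i) If $\Lambda>0$ and (B) holds, then $\cR$ is flat and $\theta^\perp\neq0$ on $\cR$.

(ii) If $\cR$ is flat, then $(\Sigma\gamma,\Sigma\delta)$ is the same for all $(\gamma,\delta)\in C\times D$ with $-(\gamma+\delta)\in\Pi(\cR)$. In particular $\Sigma\theta(y)-\Sigma y$ is constant on $\cR$, and $|\theta^\perp|^2$ is of class $C^{1,1}$ there.
\end{lemma}

\noindent\textbf{Proof:} (i) Since $|\theta(y)|<\Lambda$, (B) and (\ref{proj}) show that $\Pi$ is locally constant on the convex set $\cR\cap(y+V)$. If $\theta^\perp(y)=0$, the ball in (B) is centered at the origin, and $\cN(y)$ would contain a line.

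(ii) Let $\gamma+\delta=-\Pi(y)$ and $\gamma'+\delta'=-\Pi(y')$, with $y,y'\in\cR$. Let $0<\eta<\dist(y,\partial\cR)$. For $v\in V$ with $|v|\leq\eta$, we have $\theta(y)+v\in\cN_C(\gamma)$ and $\theta(y')\in\cN_C(\gamma')$. Hence $(\gamma'-\gamma)\cdot(\theta(y)-\theta(y')+v)\geq0$. Minimizing over $v$ gives
\[
\eta|\Sigma(\gamma'-\gamma)|\leq(\gamma'-\gamma)\cdot(\theta(y)-\theta(y')).
\]
Adding the same inequality for $\delta$, we get
\[
\eta|\Sigma(\gamma'-\gamma)|+\eta|\Sigma(\delta'-\delta)|\leq(\Pi(y)-\Pi(y'))\cdot(\theta(y)-\theta(y'))\leq|y-y'|^2 .
\]
Sum this over finer and finer partitions of a segment in $\cR$ to obtain the first claim. The others follow, since $|\theta^\perp|^2=|\theta|^2-|\Sigma\theta|^2$. $\ \ \Box$

\medskip
We turn to the gradient estimate. Let $\vartheta=(a,\varrho):\R^n\to\R^n\times\R$, $m\in\R^n$ and $\iota\in\{0,1\}$. We identify $\R^n$ with $\R^n\times\{0\}$, and $\nabla$, $\Delta$, $\partial_i$ act on $s\in\R^n$. Put
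\[
\mu(s)=m-\kappa s-\iota a(s),\qquad c(s)=(\tfrac12-\iota)|\vartheta(s)|^2,\qquad\cL=\tfrac12\Delta+\mu\cdot\nabla,
\]
\begin{equation}\label{generator}
\cA=\cL+a\cdot\nabla\partial_l+\tfrac12|\vartheta|^2\partial_l^2+c\,\partial_l .
\end{equation}
This is the generator of a diffusion on $\R^n\times\R$. Let $F(\tau,s,l)$ be the expectation of $\phi$ applied to its last coordinate at time $\tau$, when it starts at $(s,l)$.

\begin{lemma}\label{gradient}
Suppose that $\vartheta\in C_b^\infty$, $[\vartheta]<\infty$, $\varrho\geq\varrho_0>0$ and $|\vartheta|\leq\Lambda_0$. There is a constant $c_0$, depending only on $n$, $|m|$ and $\varrho_0$, with the following property. Let $k=c_0([\vartheta]+[\vartheta]^2)$ and assume $kT_\kappa<1$. Then, for every $\phi$ with $\phi'\in C_b^\infty$ and $\inf\phi'>0$,
\[
\Big|\vartheta+\frac{\nabla F}{F_l}\Big|\leq\frac{\Lambda_0}{1-kT_\kappa}\qquad\text{on }[0,T]\times\R^n\times\R .
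\]
\end{lemma}

\noindent\textbf{Proof:} By smooth dependence of the diffusion on its starting point \cite{Ku}, $F$ is smooth, $F_\tau=\cA F$, and all derivatives of $F$ in $(s,l)$ of order at least one are bounded for $\tau\leq T$. The function $H=F_l$ satisfies $H_\tau=\cA H$ and $H\geq\inf\phi'$. Define
\[
\bar\nabla=\nabla+\vartheta\,\partial_l,\quad h=\log H,\quad p=\frac{\nabla F}{H},\quad z=\frac{\bar\nabla F}{H}=p+\vartheta,\quad\cB=\cA+\bar\nabla h\cdot\bar\nabla .
\]
The product rule for $\cA$ is $\cA(g_1g_2)=g_1\cA g_2+g_2\cA g_1+\bar\nabla g_1\cdot\bar\nabla g_2$. It gives $(\partial_\tau-\cA)(Hg)=H(\partial_\tau-\cB)g$. Differentiating $F_\tau=\cA F$ in $s_i$, and using that $\vartheta$ depends only on $s$, we find
\begin{align*}
(\partial_\tau-\cB)p_i&=\partial_i\vartheta\cdot\bar\nabla h+\partial_i\mu\cdot p+\partial_ic,\\
(\partial_\tau-\cB)\vartheta&=-\cL\vartheta-\sum_{i\leq n}(\bar\nabla h)_i\,\partial_i\vartheta .
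\end{align*}
Introduce the antisymmetric bilinear form
\[
\Xi(x,x')=\sum_{i\leq n}\big(x_i\,x'\cdot\partial_i\vartheta-x_i'\,x\cdot\partial_i\vartheta\big),\qquad x,x'\in\R^{n+1}.
\]
Then
\begin{equation}\label{bochner}
(\partial_\tau-\cB)\frac{|z|^2}{2}=\Xi(z,\bar\nabla h)-\frac12\sum_{j\leq n+1}|\bar\nabla z_j|^2+\sum_{i\leq n}z_i(\partial_i\mu\cdot p+\partial_ic)-z\cdot\cL\vartheta .
\end{equation}

The vector $\bar\nabla h$ has no bound which is uniform in $\phi$. However, $\bar\nabla$ commutes with $\partial_l$, so
\[
\bar\nabla h=\frac{\partial_l(Hz)}{H}=z_l+h_lz,\qquad\text{where }z_l=\partial_lz .
\]
By antisymmetry, $\Xi(z,\bar\nabla h)=\Xi(z,z_l)\leq2|\nabla\vartheta||z||z_l|$. The last coordinate of $\bar\nabla z_j$ is $\varrho\,\partial_lz_j$. Hence the first two terms on the right of (\ref{bochner}) add up to at most
\[
2|\nabla\vartheta||z||z_l|-\tfrac12\varrho_0^2|z_l|^2\leq2\varrho_0^{-2}|\nabla\vartheta|^2|z|^2 .
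\]

Consider a point where $|z|\geq\Lambda_0$. There $|\vartheta|\leq|z|$, $|p|\leq2|z|$ and $\varrho_0\leq|z|$. The third term is at most $-\kappa z\cdot p+3|\nabla\vartheta||z|^2$, and $z\cdot p\geq|z|(|z|-\Lambda_0)$. The fourth is at most
\[
|z|\big(\tfrac12|\Delta\vartheta|+(|m|+\kappa|s|+|z|)|\nabla\vartheta|\big).
\]
For a suitable $c_0$ we therefore have
\[
(\partial_\tau-\cB)|z|^2\leq2k|z|^2-2\kappa|z|(|z|-\Lambda_0)\qquad\text{on }\{|z|\geq\Lambda_0\}.
\]

Let $\bar\Lambda$ solve $\bar\Lambda'=k\bar\Lambda-\kappa(\bar\Lambda-\Lambda_0)$ with $\bar\Lambda(0)=\Lambda_0$. Then $\bar\Lambda\geq\Lambda_0$. The bounded function $g=|z|^2-\bar\Lambda^2$ is nonpositive at $\tau=0$, and $(\partial_\tau-\cB)g\leq2kg$ on $\{g>0\}$. The operator $\cB$ has bounded second order coefficients and first order coefficients of linear growth. So for large $c_1$ and every $\eta>0$, the function
\[
e^{-2k\tau}g-\eta e^{c_1\tau}(1+|s|^2+l^2)
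\]
has no positive maximum. Thus $|z|\leq\bar\Lambda$. Finally $\bar\Lambda\leq\Lambda_0e^{kT}$, and $\bar\Lambda\leq\Lambda_0/(1-k/\kappa)$ if $k<\kappa$. $\ \ \Box$

\medskip
We can now state and prove the criterion.

\begin{theorem}\label{main}
Consider the model (\ref{factor})--(\ref{utility}) under Assumption \ref{interior}, with $n\geq2$. Let $\cR\subset\R^d$ be nonempty, bounded, open and convex.

(i) Suppose that (B) holds. For every compact $\cR_0\subset\cR$ there is $\eta_0>0$, independent of $T$ and $S_0$, such that every myopic pair is universal whenever $b$ takes values in $\cR_0$ and
\begin{equation}\label{small}
([b]+[b]^4)\,T_\kappa\leq\eta_0 .
\end{equation}
For every $u\in\mathcal U$ and $x>0$, the optimal terminal wealth is then
\begin{equation}\label{formula}
\hat\xi=I\Big(\zeta\exp\Big\{-\int_0^T\theta(b_t)\cdot dW_t-\int_0^T\big(\tfrac12|\theta(b_t)|^2-f(\theta(b_t))\big)dt\Big\}\Big),
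\end{equation}
with $\zeta$ determined by $E_{\hat Q}[\hat\xi]=x$. The optimal portfolio satisfies $\hat\pi_t\in\cN(b_t)$.

(ii) Suppose that (B) fails. There is a compact $\cR_0\subset\cR$ with the following property. For every $\eta_0>0$ there is $b:\R^n\to\cR_0$, constant outside a compact set and with $[b]\leq\eta_0$, for which no universal pair exists for any $T>0$ and any $S_0$.
\end{theorem}

\noindent\textbf{Proof:} Step 1 proves (i). Steps 2--4 prove (ii) in three cases which cover all possibilities. Only Step 4 uses $n\geq2$.

\textbf{Step 1.} \emph{Sufficiency.} Fix a myopic pair. If $\Lambda=0$, then $\ell=0$ and all the integrands $Z^\phi,q^\phi$ vanish. Let $\Lambda>0$, and put
\[
\vartheta(s)=\big(\Sigma\theta(b(s)),\,|\theta^\perp(b(s))|\big),\qquad\Lambda_0=\max_{\cR_0}|\theta|<\Lambda,\qquad\varrho_0=\min_{\cR_0}|\theta^\perp| .
\]
By Lemma \ref{flat}, $\varrho_0>0$, the vector $m=\Sigma\hat\gamma_t$ is a constant determined by $\cR$, and $[\vartheta]\leq c_2([b]+[b]^2)$ with $c_2$ independent of $b$. By (\ref{factor}) and (\ref{ell}), the process $(S,\ell)$ has generator (\ref{generator}), with $\iota=0$ under $\hat P$ and $\iota=1$ under $\hat Q$.

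Let $\vartheta^j\to\vartheta$ be mollifications with $[\vartheta^j]\leq2[\vartheta]$. They converge uniformly and satisfy the same bounds $\Lambda_0$ and $\varrho_0$. Fix $\phi$ as in Lemma \ref{gradient}, and let $\cA^j$, $F^j$ and $p^j=\nabla F^j/F_l^j$ correspond to $\vartheta^j$. Choose $\eta_0$ so small that, under (\ref{small}), the bound in that lemma is at most $(\Lambda_0+\Lambda)/2$. For large $j$,
\[
|\theta(b(s))+\Sigma'p^j|=|\vartheta+p^j|\leq\Lambda .
\]
By (B), the vector $Z^j=F_l^j\,(\theta(b(s))+\Sigma'p^j)$ belongs to $\cN(b(s))$.

For $\iota=0$, It\^o's formula along $(T-t,S_t,\ell_t)$ gives
\[
\phi(\ell_T)=F^j(T,S_0,0)+\int_0^T(\cA-\cA^j)F^j\,dt+\int_0^TZ^j\cdot d\hat W .
\]
The expression $(\cA-\cA^j)F^j$ involves only $\nabla F^j$, $\nabla F_l^j$, $F_l^j$ and $F_{ll}^j$. These are bounded uniformly in $j$, because $\phi',\phi''$ are bounded and the coefficients are uniformly Lipschitz and independent of $l$. So this expression tends to zero uniformly, and $Z^j\to Z^\phi$ in $L^2(dt\otimes d\hat P)$. Hence $Z_t^\phi\in\cN(b_t)$. The same argument with $\iota=1$ gives $q_t^\phi\in\cN(b_t)$.

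For $\phi\in\Phi_0$, apply this to $\phi(l)+\eta l$ and let $\eta\downarrow0$. By approximation the two inclusions extend to $\Phi$. By (\ref{cap}) and Lemma \ref{cone}, the pair is universal.

Formula (\ref{formula}) follows from Lemma \ref{saddle} and (\ref{ell}), since $\hat\gamma_t\cdot\theta(b_t)=f(\theta(b_t))$. Take $\phi(l)=I(\zeta e^{-l})$. As $q^\phi\in\cN_D(\hat\delta)$, the process $E_{\hat Q}[\hat\xi|\cF_t]$ solves (\ref{wealth}) with $\pi=q^\phi$. Thus $\hat\pi_t=q_t^\phi\in\cN(b_t)$.

\textbf{Step 2.} \emph{Necessity when $\cR$ meets $M$.} From now on (B) fails, so $\Lambda>0$. We first record a consequence of Lemma \ref{necessary}, valid for any $b$ with a universal pair. Put $g(s)=|\theta(b(s))|^2$ and $\psi=G^1/L$. Let $P^*$ be the measure with density $\mathcal E(\int\hat\theta\cdot d\hat W)$ with respect to $\hat P$, and let $W^*=\hat W-\int\hat\theta\,dt$. By (\ref{ell}),
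\begin{equation}\label{psi}
\psi_t=E_{P^*}\Big[\exp\int_t^Tg(S_r)\,dr\,\Big|\,\cF_t\Big],\qquad d\psi=-\psi g(S)\,dt+\beta\cdot dW^*,
\end{equation}
where $\beta=\psi(\alpha^1-\hat\theta)$. Condition (\ref{power}) with $\lambda=1$ becomes
\begin{equation}\label{beta}
\theta(b_t)+\frac{\beta_t}{2\psi_t}\in\cN(b_t).
\end{equation}

Since $\cR$ is open and meets $M$, we can choose $y^0\in\cR\cap\operatorname{int}M$ and $y^1\in\cR\setminus M$. Let $y(\sigma)$ be a smooth path in the segment $[y^0,y^1]$, equal to $y^0$ for $\sigma\leq0$ and to $y^1$ for $\sigma\geq1$. Put $b(s)=y(\eta\log|s|)$. Then $[b]=O(\eta)$ as $\eta\downarrow0$.

Suppose that a universal pair exists. While $|S_t|<1$ we have $g(S_t)=0$, and $\beta_t=0$ by (\ref{beta}). Hence $\psi_{T/2}=\psi_T=1$ on the event that $|S|<1$ throughout $[T/2,T]$. This event has positive probability. But (\ref{psi}) gives $\psi_{T/2}>1$ a.s., since $S$ enters $\{g>0\}$ after $T/2$ with positive conditional probability. This is a contradiction.

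\textbf{Step 3.} \emph{Necessity when $\cR\cap M=\emptyset$ and $\cR$ is not flat.} The map $\Pi$ is Lipschitz. So there is $v\in V$ for which
\[
A=\{y\in\cR:\ \Pi\text{ is differentiable at }y,\ \nabla\Pi(y)v\neq0\}
\]
has positive measure. Choose a small open ball $O$ with closure in $\cR$, and a unit vector $e$, such that $A\cap O$ has positive measure and $\theta\cdot e>0$ on $O$. By Fubini's theorem, some line parallel to $e$ meets $A\cap O$ in a set of positive length. Let $y^0\in O$ be a density point of that set. Put
\[
b(s)=y^0+\eta\,\omega(s)e,
\]
where $\omega\in C_c^\infty$ and $\omega(s)=\Sigma v\cdot s$ for $|s|<1$. For small $\eta$, $b$ takes values in $O$ and $[b]=O(\eta)$. On the unit ball, $\Sigma'\nabla g=2\eta(\theta(b)\cdot e)v$. There are therefore a set $A'\subset\R^n$ of positive measure and $c_3>0$ such that
\[
b(s)\in A\quad\text{and}\quad|\nabla\Pi(b(s))\,\Sigma'\nabla g(s)|\geq c_3\qquad\text{for }s\in A' .
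\]

Suppose that a universal pair exists, and set
\[
\Upsilon_t=\psi_t-1-(T-t)g(S_t),\qquad U_t=\beta_t-(T-t)\Sigma'\nabla g(S_t).
\]
The function $g$ is $C^{1,1}$ and constant outside a compact set, and $S_t$ has a density for $t>0$. Hence It\^o's formula applies to $g(S)$ and gives a bounded drift. Since $\psi_t-1=O(T-t)$, we obtain
\[
d\Upsilon=O(T-t)\,dt+U\cdot dW^*,\qquad\Upsilon_T=0,
\]
with a deterministic constant in the $O$-term. Taking conditional expectations gives $\Upsilon_{T-\tau}=O(\tau^2)$. It\^o's isometry then gives
\begin{equation}\label{four}
E_{P^*}\int_{T-\tau}^T|U_t|^2dt=O(\tau^4).
\end{equation}

By (\ref{beta}), (\ref{proj}) and convexity of $\cN(b_t)$, the map $\Pi$ is constant on the segment from $b_t$ to $b_t+\beta_t/(2\psi_t)$. When $S_t\in A'$ it follows that $\nabla\Pi(b_t)\beta_t=0$, and so $|U_t|\geq c_3(T-t)$. On $[T/2,T]$, the Gaussian probability $P(S_t\in A')$ is bounded away from zero. So is $P^*(S_t\in A')$, by the Cauchy--Schwarz inequality. The left side of (\ref{four}) is therefore at least a positive multiple of $\tau^3$, which is impossible for small $\tau$.

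\textbf{Step 4.} \emph{Necessity when $\cR$ is flat.}

\emph{A path on a sphere.} Choose $y^0\in\cR$ and $z^0\in\theta(y^0)+V$ with $|z^0|\leq\Lambda$ and $z^0\notin\cN(y^0)$. Moving $z^0$ slightly towards $\theta(y^0)$, we may assume $|z^0|<\Lambda$. Choose $y^1\in\cR$ with
\[
\Lambda_1:=|\theta(y^1)|>\max\{|z^0|,|\theta(y^0)|\},\qquad\Sigma\theta(y^1)\neq0 .
\]
The last property can be arranged by a small shift along $V$. A ball is the convex hull of its boundary and $\cN(y^0)$ is convex. We may thus choose $z^0$ again, so that $|z^0|=\Lambda_1$.

Let $y(\sigma)$ be a smooth path in $[y^0,y^1]$, equal to $y^0$ for $\sigma\leq1/3$ and to $y^1$ for $\sigma\geq2/3$. By convexity, $|\theta(y(\sigma))|<\Lambda_1$ unless $y(\sigma)=y^1$. So
\[
R(\sigma)=\big(\Lambda_1^2-|\theta^\perp(y(\sigma))|^2\big)^{1/2}
\]
is bounded away from zero. It is of class $C^{1,1}$ by Lemma \ref{flat}. Since $n\geq2$, there is a smooth path $e(\sigma)$ of unit vectors in $\R^n$ which points along $\Sigma z^0$ for $\sigma\leq1/3$ and along $\Sigma\theta(y^1)$ for $\sigma\geq2/3$. Put
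\[
r=Re,\qquad p^*=r-\Sigma\theta(y),\qquad\bar z=\theta(y)+\Sigma'p^* ,
\]
all as functions of $\sigma$. Then $|\bar z|\equiv\Lambda_1$ and $\Sigma\bar z=r$. Also $\bar z=z^0$ for $\sigma\leq1/3$, and $p^*=0$ for $\sigma\geq2/3$.

\emph{The market.} Fix $\eta_1>0$ such that the closed $2\eta_1$-neighborhood $\cR_0$ of $[y^0,y^1]$ lies in $\cR$. Let $p$ be a mollification of $p^*$ with $|p-p^*|\leq\eta_1$ and $p=p^*$ outside $(0,1)$. For small $\eta>0$ set
\[
\sigma(s)=\eta\log|s|,\qquad w_0(s)=p(\sigma(s))\cdot s,\qquad w(s)=w_0(s)+\|w_0\|_\infty\,\chi(s/\rho).
\]
Here $\chi\in C_c^\infty$ is fixed, nonnegative and equal to one on the unit ball, and $\rho\geq\max\{e^{1/\eta},\|w_0\|_\infty/\eta\}$. Then $w\in C_c^\infty$ and $w\geq0$. We have
\[
\nabla w(s)-p(\sigma(s))=\eta\,\frac{(\dot p(\sigma(s))\cdot s)\,s}{|s|^2}+\frac{\|w_0\|_\infty}{\rho}(\nabla\chi)(s/\rho),
\]
where $\dot p=dp/d\sigma$. This difference vanishes on the unit ball, and its derivatives of order $j=0,1,2$ are $O(\eta|s|^{-j})$. Define
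\[
b(s)=y(\sigma(s))+\Sigma'\big(p^*(\sigma(s))-\nabla w(s)\big).
\]
For small $\eta$, $b$ takes values in $\cR_0$ and $[b]=O(\eta)$. It equals $y^0$ on the unit ball and $y^1$ outside a compact set. By flatness,
\begin{equation}\label{eikonal}
z(s):=\theta(b(s))+\Sigma'\nabla w(s)=\bar z(\sigma(s)),\qquad|z(s)|=\Lambda_1 .
\end{equation}

Consider the Lipschitz equation $\dot x=r(\sigma(x))$ in $\R^n$. Along its solutions,
\[
\frac{d}{dt}\big(r(\sigma(x))\cdot x\big)=|r(\sigma(x))|^2+O(\eta)\geq\tfrac12\min R^2
\]
if $\eta$ is small, while $|r(\sigma(x))\cdot x|\leq\Lambda_1|x|$. Fix such an $\eta$, and put $\tau_1=1/(4\Lambda_1)$. There is $\tau_0\geq\tau_1$ such that every solution starting in the unit ball is, at time $\tau_0$, at distance at least one from the support of $w$.

\emph{The contradiction.} Suppose that a universal pair exists for some $T$ and $S_0$. For large $\lambda$ put $t_0=T-\tau_0/\lambda>0$, and let $P^0$ be $\hat P$ conditioned on $\{|S_{t_0}|<1/2\}$. Define two probability measures by
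\[
\frac{dP^1}{dP^0}=\frac{G_T^\lambda}{G_{t_0}^\lambda}=\mathcal E\Big(\int_{t_0}^\cdot\alpha^\lambda\cdot d\hat W\Big)_T,\qquad
\frac{dP^2}{dP^0}=\mathcal E\Big(\lambda\int_{t_0}^\cdot z(S)\cdot d\hat W\Big)_T .
\]
They agree on $\cF_{t_0}$. Under $P^2$ the process $x_t=S_{t_0+t/\lambda}$, $t\leq\tau_0$, solves
\[
dx=r(\sigma(x))\,dt+\lambda^{-1}(\Sigma\hat\gamma-\kappa x)\,dt+\lambda^{-1/2}dB
\]
for a Brownian motion $B$. By Gronwall's lemma it approaches the solution of $\dot x=r(\sigma(x))$ with the same starting point. Therefore the event
\[
\Omega_\lambda=\{w(S_T)=0,\ \text{and }|S_t|<1\text{ for }t_0\leq t\leq t_0+\tau_1/\lambda\}
\]
satisfies $P^2(\Omega_\lambda|\cF_{t_0})\to1$ uniformly as $\lambda\to\infty$.

By (\ref{ell}), (\ref{eikonal}) and It\^o's formula,
\[
\ell_T-\ell_{t_0}+w(S_T)-w(S_{t_0})=\int_{t_0}^Tz(S)\cdot d\hat W+O(1/\lambda),
\]
with a deterministic constant in the $O$-term. Because $|z|$ is constant, this yields
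\[
\frac{dP^1}{dP^2}=\xi_0\exp\{-\lambda w(S_T)+O(1)\}
\]
for some $\cF_{t_0}$-measurable $\xi_0>0$. The conditional $P^2$-expectation of this density is one. Restricting it to $\Omega_\lambda$ shows that $\xi_0$ is bounded uniformly for large $\lambda$. Since $w\geq0$, we get $dP^1/dP^2\leq c_4$, with $c_4$ independent of $\lambda$.

This bound has two consequences. First, $P^1(\Omega_\lambda)\to1$. Second, by Girsanov's theorem and localization,
\begin{equation}\label{entropy}
\frac12E_{P^1}\int_{t_0}^T|\alpha_t^\lambda-\lambda z(S_t)|^2dt\leq\log c_4 .
\end{equation}
But while $|S_t|<1$ we have $b_t=y^0$ and $z(S_t)=z^0$, so (\ref{power}) gives
\[
|\alpha_t^\lambda-\lambda z(S_t)|\geq\lambda\dist(z^0,\cN(y^0))-\Lambda .
\]
On $\Omega_\lambda$ this holds for a time $\tau_1/\lambda$. The left side of (\ref{entropy}) thus grows at least linearly in $\lambda$, a contradiction. $\ \ \Box$

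\section{Investors with ambiguity aversion}

We call a constant premium $y^0\notin M$ \emph{stable} if, for every $T$, there is $\eta>0$ such that a universal pair exists whenever $\sup|b-y^0|+[b]\leq\eta$. At a stable premium the deterministic solution formula survives all small random perturbations, for all investors at once.

\subsection{Large investor}

Consider Example \ref{box}. Here
\[
\theta_i(y)=\sgn(y_i)\,(|y_i|-K_i-\varepsilon_i)^+ .
\]
A vector $z$ lies in $\cN(y)$ exactly when $z_i=0$ for $|y_i|<K_i+\varepsilon_i$, and $y_iz_i\geq0$ for the other $i$. Let $\Sigma_i\in\R^n$ be the $i$th column of $\Sigma$. It lists the correlations of stock $i$ with the factors.

\begin{proposition}\label{large}
In Example \ref{box}, let $\Lambda>0$. Then (B) holds if and only if, for all $y\in\cR$ and all $i$ with $\Sigma_i\neq0$,
\begin{equation}\label{global}
|y_i|>K_i+\varepsilon_i\quad\text{and}\quad\sgn(y_i)\,\theta_i^\perp(y)\geq|\Sigma_i|\sqrt{\Lambda^2-|\theta^\perp(y)|^2}.
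\end{equation}
If $n\geq2$, a premium $y^0\notin M$ is stable if and only if, for all $i$ with $\Sigma_i\neq0$,
\begin{equation}\label{local}
|y_i^0|>K_i+\varepsilon_i\quad\text{and}\quad\sgn(y_i^0)\,\theta_i^\perp(y^0)>|\Sigma_i|\,|\Sigma\theta(y^0)| .
\end{equation}
\end{proposition}

\noindent\textbf{Proof:} On the ball in (B), the coordinate $z_i$ fills the interval with center $\theta_i^\perp(y)$ and radius $|\Sigma_i|(\Lambda^2-|\theta^\perp(y)|^2)^{1/2}$. If $\Sigma_i=0$, this interval is the admissible point $\theta_i(y)$. Otherwise it has positive length, which forces $|y_i|\geq K_i+\varepsilon_i$ on $\cR$. The inequality is strict because $\cR$ is open. This gives (\ref{global}).

By Theorem \ref{main}, $y^0$ is stable exactly when (B) holds for some open ball $\cR$ centered at $y^0$. By continuity, (\ref{local}) implies (\ref{global}) for a small ball. Conversely, (\ref{global}) implies (\ref{local}), since $\Lambda>|\theta(y^0)|$. $\ \ \Box$

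\medskip
Ji and Shi \cite{JS} found, for power utility and a deterministic premium, that stock $i$ is not held when $|b_t^i|\leq K_i+\varepsilon_i$. In the random markets of Theorem \ref{main}(i), every investor with $u\in\mathcal U$ stays out of stock $i$ when $|b_t^i|<K_i+\varepsilon_i$. Moreover, none of them takes a position against the sign of a premium.

\begin{example}\label{triangle}
Take $d=3$, $n=2$ and $V=\{z:z_1+z_2+z_3=0\}$, so that the factors react to relative returns. Suppose that $\theta_i=y_i^0-K_i-\varepsilon_i>0$ for all $i$. Then $|\Sigma_i|^2=2/3$ and $\theta_i^\perp=(\theta_1+\theta_2+\theta_3)/3$. Condition (\ref{local}) becomes
\[
(\theta_1+\theta_2+\theta_3)^2>2(\theta_1^2+\theta_2^2+\theta_3^2).
\]
Thus $y^0$ is stable exactly when $\sqrt{\theta_1},\sqrt{\theta_2},\sqrt{\theta_3}$ are the sides of a nondegenerate triangle. Net premia in the proportion $1:1:3$ are stable, and those in the proportion $1:1:4$ are not.
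\end{example}

\begin{remark}\label{slow}
Condition (\ref{small}) cannot simply be dropped. In Example \ref{triangle}, take $\kappa=0$, $\varepsilon=0$ and $K_1=K_2=K_3>0$. Let $\theta(b(s))=\omega(s_1)(1,1,1)$, where $\omega\in\Phi_0$ is nonconstant and close to $1$. Then (B) holds on a neighborhood of the range of $b$. Under the unique myopic prior, $S$ is a Brownian motion. For $\phi(l)=l$,
\[
Z_t^\phi=\theta(b_t)+\tfrac12\Sigma'\nabla\int_0^{T-t}\big(e^{r\Delta/2}g\big)(S_t)\,dr,\qquad g(s)=3\omega(s_1)^2 .
\]
For bounded $S_t$, the second term is a vector in $V$ whose length grows like $\sqrt{T-t}$. For large $T$, $Z^\phi$ therefore leaves the positive orthant. By Lemmas \ref{cone} and \ref{necessary}, no universal pair exists.
\end{remark}

\subsection{A single factor}

For $n=1$ the sphere in Step 4 consists of two points, and there is no path around it. The second inequality in (\ref{local}) is then not needed.

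\begin{proposition}\label{onefactor}
In Example \ref{box}, let $n=1$, $y^0\notin M$ and $|y_i^0|\neq K_i+\varepsilon_i$ for all $i$. Then $y^0$ is stable if and only if $\Sigma_i=0$ whenever $|y_i^0|<K_i+\varepsilon_i$.
\end{proposition}

\noindent\textbf{Proof:} The stated condition says that small balls around $y^0$ are flat. It is necessary by Step 3. Assume that it holds. If $\Sigma\theta(y^0)=0$, then (\ref{local}) holds, so a small ball satisfies (B) and Step 1 applies. Otherwise, changing the sign of $S$ if needed, we may assume $\Sigma\theta(y^0)>0$.

Near $y^0$ the map $\theta$ is affine, and $\theta(y)+\Sigma'p\in\cN(y)$ for all small $p$. By the approximation in Step 1, it suffices to show for $b\in C_b^\infty$ that $|F_s/F_l|$ is small, uniformly in $\phi$, when $\eta=\sup|b-y^0|+[b]$ is small. Here $\cA$ is given by (\ref{generator}), with $a=\Sigma\theta(b)$ and $|\vartheta|=|\theta(b)|$.

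Fix a small $\eta_1>0$, and set
\[
R^\pm(\tau,s)=\big(|\theta(y^0)|^2\pm\eta_1(1+\tau)-|\theta^\perp(b(s))|^2\big)^{1/2},\qquad p^\pm=R^\pm-a .
\]
If $\eta$ is small relative to $\eta_1$, then $p^-<0<p^+$ and $p^\pm=O(\eta_1(1+T))$. Put $J^\pm=F_s-p^\pm F_l$. Differentiate $F_\tau=\cA F$ and use $F_{sl}=J_l^\pm+p^\pm F_{ll}$. The coefficient of $F_{ll}$ is $R^\pm R_s^\pm+\frac12\partial_s|\theta^\perp(b)|^2=0$, and what remains is
\[
(\partial_\tau-\cA-R_s^\pm\partial_l-\mu_s)J^\pm=\Big(\mu_sp^\pm+c_s+\cL p^\pm\mp\frac{\eta_1}{2R^\pm}\Big)F_l .
\]
The bracket equals $-\kappa p^\pm\mp\eta_1/(2R^\pm)+O(\eta)$. For small $\eta$ it has the sign $\mp$, as does $J^\pm=-p^\pm\phi'$ at $\tau=0$. The maximum principle used in Lemma \ref{gradient} gives $J^+\leq0\leq J^-$. That is, $p^-\leq F_s/F_l\leq p^+$. $\ \ \Box$

\subsection{Smooth ambiguity sets}

\begin{proposition}
If $\Lambda>0$ and (B) holds, then $\dim\cN(y)\geq n+1$ for all $y\in\cR$. Consequently, for $n\geq2$, (B) fails for every $\cR\not\subset M$ and no premium outside $M$ is stable, in either of the following cases:

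(i) $C$ is a solid ellipsoid and $D$ is arbitrary;

(ii) $n=d$, and $C,D$ are arbitrary subject to Assumption \ref{interior}.
\end{proposition}

\noindent\textbf{Proof:} The ball in (B) has positive radius, and its center $\theta^\perp(y)$ is nonzero by Lemma \ref{flat}. It therefore spans a space of dimension $n+1$. This is impossible in case (ii). In case (i), $\cN(y)$ is contained in a ray, by (\ref{cap}). Instability follows from Theorem \ref{main}(ii). $\ \ \Box$

\medskip
With a deterministic premium, boxes and ellipsoids lead to the same projection formula. With several factors they behave differently. For a box the formula is stable on the explicit open set (\ref{local}), whereas for an ellipsoid it is stable at no premium outside $M$.

\end{document}
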